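# ON THE SUFFICIENCY OF THE OPTIMALITY CONDITIONS GIVEN BY REGULAR PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider a strictly convex control problem for the heat equation in dimension 2 or 3, with pointwise bounds on the control and a nonnegative final state. Bonnans and Casas obtained necessary conditions for it, with a measure as multiplier, by means of regular perturbations. We characterize the measures for which these conditions imply optimality whatever the bounds, assuming that the final state of the candidate is continuous or that some bounded control satisfies the bounds. In dimension 2 every measure does so. In dimension 3 the measure must vanish on a class of sets of critical packing dimension one. Every other nonnegative measure is the multiplier of a qualified, non-optimal control, for suitable time-dependent bounds. We also give a three-dimensional example with a smooth target and a Slater point in which bounded controls cannot approach the optimal cost.

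## 1. INTRODUCTION.

Let $J$ be a smooth convex cost, $S$ a linear control-to-state map, and $K$, $Z_{ad}$ closed convex sets. The problem

$$\min J(u),\qquad u\in K,\quad Su\in Z_{ad}, \tag{1.1}$$

escapes the usual multiplier rule when $Z_{ad}$ has no interior point. Bonnans and Casas [1] fix a solution $\bar u$, choose a space $Y$ of regular states, and apply the rule at $v=0$ to

$$\min J(\bar u+v),\qquad \bar u+v\in K,\quad Sv\in (Z_{ad}-S\bar u)\cap Y. \tag{1.2}$$

They carry this out for the heat equation with a nonnegative final state, and deduce regularity properties of $\bar u$.

Since (1.1) is convex, one would like to improve their theorems to a characterization of its solution. We determine, for their model problem with pointwise control bounds, exactly which multipliers allow this (Theorem 2.1). We also show that in dimension 3 no space $Y$ of integrable functions, fixed in advance and whose positive cone has an interior point, avoids the loss of information in (1.2) for all such bounds (Corollary 4.1).

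When all states are continuous, sufficiency follows at once from convexity. For discontinuous states, Schiela [10] obtains measure-valued multipliers under a density condition. Christof and Vexler [4] treat parabolic state constraints without a Slater point under a compatibility assumption. The classical way to integrate a discontinuous $H^1$ function against a measure is through capacity, in the spirit of Brezis and Browder [2]. Capacity does not give the answer here: in the plane no condition on the measure is needed, and in space some measures carried by sets of Hausdorff dimension zero pass our test. We know of no earlier characterization of this kind.

The entropy condition of Section 5 resembles that of Carleson [3]. The example of Section 6 is a Lavrentiev phenomenon caused by a jump at one point, a mechanism familiar from Zhikov's examples for variational integrals [12].

Our counterexamples use bounds that depend on $(x,t)$. They do not contradict [1], where only necessity is claimed, and they do not concern the two particular sets $K$ of its Sections 4 and 5.

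## 2. SETTING OF THE PROBLEM AND MAIN RESULT.

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be bounded, open, connected and smooth. Fix $T>0$, $N>0$, $y_d\in L^2(\Omega)$, and put $Q=\Omega\times(0,T)$. For $u\in L^2(Q)$ let $Su=y(\cdot,T)$, where

$$\partial_ty-\Delta y=u\ \text{ in }Q,\qquad \partial_\nu y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(\cdot,0)=0 .$$

A *box* is a nonempty set $K=\{u\in L^2(Q): u_a\le u\le u_b\text{ a.e.}\}$, with $u_a,u_b:Q\to[-\infty,\infty]$ measurable. The problem is

$$\min J(u)=\frac N2\|u\|^2_{L^2(Q)}+\frac12\|Su-y_d\|^2_{L^2(\Omega)},\qquad u\in K,\quad Su\ge0\text{ a.e.} \tag{2.1}$$

Controls satisfying both constraints are called admissible.

**From now on, controls are written as functions of $(x,s)$, where $s=T-t$.** Let $P_s$ be the Neumann heat semigroup and $G_s$ its kernel. The semigroup is strongly continuous on $C(\bar\Omega)$, and $P_s1=1$. We use the following standard estimates [5, 6, 8], valid for $x,\xi\in\bar\Omega$ and $0<s\le T+1$:

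$$C^{-1}s^{-n/2}e^{-C|x-\xi|^2/s}\le G_s(\xi,x)\le Cs^{-n/2}e^{-c_1|x-\xi|^2/s}, \tag{2.2}$$

$$|\partial_sG_s(\xi,x)|\le C(|x-\xi|+\sqrt s)^{-n-2}. \tag{2.3}$$

We have

$$Sv(\xi)=\int_QG_s(\xi,x)v(x,s)\,dx\,ds .$$

For $v\ge0$ this defines $Sv(\xi)\in[0,\infty]$ at *every* $\xi\in\bar\Omega$. The operator $S$ is bounded from $L^\beta(Q)$ to $C(\bar\Omega)$ for $\beta>(n+2)/2$, in particular for $\beta=3$. Also, $Sv$ is smooth if $v$ vanishes for small $s$. The adjoint $(S^*f)(\cdot,s)=P_sf$ is bounded from $L^2(\Omega)$ to $L^3(Q)$, because $\|P_sf\|_3\le Cs^{-n/12}\|f\|_2$. The gradient of $J$ is $Nu+S^*(Su-y_d)$.

A *measure* means a finite nonnegative Borel measure $\mu$ on $\bar\Omega$. We put $p_\mu(x,s)=\int G_s(\xi,x)\,d\mu(\xi)$, so that $\int_Qp_\mu v=\int Sv\,d\mu$ for $v\ge0$.

Let $\bar u$ be admissible. The pair $(\bar u,\mu)$ is *stationary* if

$$\int z\,d\mu\ge0\quad\text{for all }z\in C(\bar\Omega)\text{ with }z\ge-S\bar u\text{ a.e.}, \tag{2.4}$$

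$$J'(\bar u)v\ge\int_Qp_\mu v\quad\text{for all }v\in(K-\bar u)\cap L^\beta(Q),\ \ \beta>(n+2)/2. \tag{2.5}$$

It is *strongly stationary* if $\mu$ extends to some $\Lambda\in L^\infty(\Omega)'$ such that

$$\begin{cases}\langle\Lambda,z\rangle\ge0&\text{for all }z\in L^\infty(\Omega)\text{ with }z\ge-S\bar u,\\ J'(\bar u)v\ge\langle\Lambda,Sv\rangle&\text{for all }v\in K-\bar u\text{ with }Sv\in L^\infty(\Omega).\end{cases} \tag{2.6}$$

The second property implies the first. Up to the sign of the multiplier, they are the conclusions of Theorems 3.2 and 3.1 of [1], respectively. They are proved there for an optimal $\bar u$ under the qualification hypothesis

$$\text{there is }u\in K\text{ with }S(u-\bar u)\in L^\infty(\Omega)\text{ and }\operatorname{ess\,inf}Su>0. \tag{2.7}$$

To exploit the complementarity condition (2.4), we shall assume that

$$S\bar u\in C(\bar\Omega)\qquad\text{or}\qquad K\cap L^\infty(Q)\ne\emptyset. \tag{2.8}$$

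We now define the exceptional sets. For $0\le V\in L^1_{loc}(\mathbb R^n)$, put

$$L_k(\xi)=4^{-k}\operatorname*{ess\,inf}_{B(\xi,2^{-k})}V,\qquad Z(V)=\Big\{\xi\in\bar\Omega:\ \sum_{k\ge0}e^{-L_k(\xi)}<\infty\Big\}.$$

Balls are open, so $L_k$ is upper semicontinuous and $Z(V)$ is a Borel set.

**Theorem 2.1:**

*For a measure $\mu$, the following are equivalent.*

*(i) $\mu(Z(V))=0$ for every nonnegative $V\in L^1_{loc}(\mathbb R^n)$.*

*(ii) For every box $K$ and every $\bar u$ satisfying (2.8), if $(\bar u,\mu)$ is stationary then $\bar u$ solves (2.1).*

*If $n=2$, every measure satisfies (i). If $n=3$ and (i) fails, there are a box $K$ and a non-optimal admissible control $\bar u$ such that $S\bar u=0$, (2.7) holds, and $(\bar u,\mu)$ is strongly stationary.*

The assertion for $n=2$ is immediate. If $\xi\in Z(V)$, then $L_k(\xi)\ge1$ for large $k$. Hence $V(x)\ge\frac14|x-\xi|^{-2}$ near $\xi$, which is not integrable in the plane. For $n=3$, on the contrary, $\xi\in Z(|\cdot-\xi|^{-5/2})$, so (i) fails for Dirac masses. The rest of the theorem is proved in Sections 3 and 4.

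## 3. SUFFICIENCY OF THE OPTIMALITY CONDITIONS.

For fixed $\xi\in\bar\Omega$ and $0<r\le1$, write

$$\varrho=|x-\xi|+\sqrt s,\qquad H_r=r^2(r+\varrho)^{-n-2}.$$

Then $G_{s+r^2}(\xi,x)-G_s(\xi,x)\le CH_r$. This follows from (2.3) when $\varrho\ge r$, and from $G_{s+r^2}\le Cr^{-n}$ when $\varrho<r$. Thus, for $0\le v\in L^2(Q)$,

$$P_{r^2}Sv(\xi)\le Sv(\xi)+C\int_QvH_r . \tag{3.1}$$

In the other direction, Fatou's lemma gives

$$Sv(\xi)\le\liminf_{h\to0}P_hSv(\xi). \tag{3.2}$$

The main step is to locate the points where (3.2) is strict.

**Lemma 3.1:**

*For $0\le v\in L^2(Q)$ there is a nonnegative $V\in L^1(\mathbb R^n)$ such that equality holds in (3.2) outside $\bigcup_{j\ge1}Z(jV)$.*

**Proof:**

We may suppose $v\neq0$. Put $f(x)=\|v(x,\cdot)\|_{L^2(0,T)}$, extended by zero, and let $V=(\mathcal Mf)^2$, where $\mathcal M$ is the Hardy–Littlewood maximal operator. Then $V\in L^1(\mathbb R^n)$ by [11, Ch. I], and all the numbers $L_k(\xi)$ are positive.

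Suppose that (3.2) is strict at $\xi$. Then $Sv(\xi)<\infty$. By (3.1), there is $\eta>0$ such that $\int_QvH_r\ge\eta$ for $r=2^{-k}$ and all large $k$. We split this integral by means of a parameter $L>0$.

Where $|x-\xi|^2\le Ls$, (2.2) gives $G_s(\xi,x)\ge C^{-1}e^{-CL}\varrho^{-n}$. This region therefore contributes at most $Ce^{CL}b_k$, where

$$b_k=\int_Qv\,G_s(\xi,x)\,\varrho^nH_{2^{-k}} .$$

Since $\sum_k\varrho^nH_{2^{-k}}\le C$, we have $\sum_kb_k\le C\,Sv(\xi)<\infty$.

Where $s<|x-\xi|^2/L$, we apply the Cauchy–Schwarz inequality in $s$. The contribution is at most

$$\frac1{\sqrt L}\int\frac{r^2f(x)\,dx}{(r+|x-\xi|)^{n+1}}\le\frac{Cr}{\sqrt L}\,\mathcal Mf(y)\qquad\text{for every }y\in B(\xi,r).$$

Here we used $r+|x-y|\le2(r+|x-\xi|)$ and summed over dyadic annuli around $y$. Altogether,

$$\eta\le Ce^{CL}b_k+C\sqrt{L_k(\xi)/L}.$$

Choose $L=(2C/\eta)^2L_k(\xi)$. For any integer $j\ge C(2C/\eta)^2$ we get $e^{-jL_k(\xi)}\le2Cb_k/\eta$ for all large $k$. Hence $\xi\in Z(jV)$. □

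**Lemma 3.2:**

*Let $\mu$ satisfy (i). Let $v\in L^2(Q)$ and $z\in C(\bar\Omega)$ satisfy $Sv\ge z$ a.e. and $p_\mu v^+\in L^1(Q)$. Then $p_\mu v\in L^1(Q)$ and $\int_Qp_\mu v\ge\int z\,d\mu$.*

**Proof:**

The inequality $P_hS(v^+)\ge P_hS(v^-)+P_hz$ holds everywhere. Take lower limits as $h\to0$, using Lemma 3.1 on the left and (3.2) on the right. We obtain $S(v^+)\ge S(v^-)+z$ $\mu$-a.e. Integration against $\mu$ gives both assertions. □

**Proof of Theorem 2.1, (i) ⇒ (ii):**

Put $p=p_\mu$, $q=S^*(S\bar u-y_d)$ and $g=N\bar u+q$. Let $u\in K$ and $v=u-\bar u$. As $K$ is a box, we may test (2.5) with $v1_{A\cap\{|v|\le j\}}$ for every measurable $A$ and every $j$. Therefore

$$(g-p)(u-\bar u)\ge0\quad\text{a.e. in }Q,\qquad\text{for every }u\in K. \tag{3.3}$$

In particular, $pv^+\le|gv|\in L^1(Q)$. By convexity and (3.3), it suffices to prove that $\int_Qpv\ge0$ when $u$ is admissible.

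a) Suppose that $S\bar u$ is continuous. Apply Lemma 3.2 and then (2.4), both with $z=-S\bar u$.

b) Suppose that $K$ contains a bounded function $u_0$. By (3.3), $g\ge p\ge0$ wherever $\bar u<u_0$. Thus $\bar u\ge\min(u_0,-q/N)$, and $\bar u_j=\min(\bar u,j)$ belongs to $L^3(Q)$. Taking $z=-S\bar u_j$ in (2.4) gives $\int_Qp\bar u_j\le0$. By monotone convergence, $p\bar u\in L^1(Q)$ and $\int_Qp\bar u\le0$.

It follows that $pu^+\le pv^++p\bar u^+$ is integrable. Lemma 3.2, applied to $u$ with $z=0$, gives $\int_Qpu\ge0$. Hence $\int_Qpv\ge0$. □

**Corollary 3.1:**

*Let $n=2$, and suppose that the box $K$ contains a bounded $u_0$ with $\min Su_0>0$. Then the infimum $d$ of $J$ over bounded admissible controls equals the minimum in (2.1).*

**Proof:**

Apply the convex multiplier theorem under Slater's condition [9, §8.3] on $K\cap L^\infty(Q)$, with the constraint in $C(\bar\Omega)$. It yields a measure $\mu$ such that

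$$J(w)-\int_Qp_\mu w\ge d\qquad\text{for all }w\in K\cap L^\infty(Q).$$

Let $u$ be admissible. Take $w=u$ where $-l\le u-u_0\le j$, and $w=u_0$ elsewhere. With $l=0$ and $j\to\infty$, we find $p_\mu(u-u_0)^+\in L^1(Q)$. By Lemma 3.2, $p_\mu u$ is integrable and has nonnegative integral. Letting $j,l\to\infty$ now gives $J(u)\ge d$. □

## 4. THE CASE OF A MEASURE CHARGING AN EXCEPTIONAL SET.

In this section $n=3$ and $\mu(Z(V))>0$ for some $V$. By inner regularity, there are a compact set $F\subset Z(V)$ with $\mu(F)>0$ and an integer $k_0$ such that, on $F$, the series $\sum e^{-L_k}$ is bounded and $L_k\ge1$ for $k\ge k_0$. After adding $4^{k_0}$ to $V$, we have $V\ge1$ and

$$L_k(\xi)\ge1\ \ (k\ge0),\qquad\sum_ke^{-L_k(\xi)}\le C\qquad\text{for all }\xi\in F. \tag{4.1}$$

The set $F$ is Lebesgue null, since $V\ge4^k$ a.e. on $F$ for every $k$. Put $\gamma=c_1/4$, with $c_1$ as in (2.2).

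**Lemma 4.1:**

*There are closed cubes $q_i$, $i\ge1$, with disjoint interiors and sides $\delta_i$, and points $x_i\in q_i\cap\Omega$, such that the cubes cover $\Omega\setminus F$ and*

$$\sqrt3\,\delta_i\le\operatorname{dist}(q_i,F)\to0,\qquad\sum_i\delta_i<\infty,\qquad\sup_{\xi\in\bar\Omega}\sum_ie^{-\gamma|\xi-x_i|^2/\delta_i^2}<\infty .$$

**Proof:**

Take a Whitney decomposition of $\mathbb R^3\setminus F$ [11, Ch. VI]. Its closed cubes $R$ have disjoint interiors and satisfy $\operatorname{diam}R\le\operatorname{dist}(R,F)\le4\operatorname{diam}R$. Keep those that meet $\Omega$; their union $W$ is bounded. Put $V_R=\operatorname{ess\,inf}_RV$.

Suppose that $x\in R$, $\xi\in F$ and $2^{-k-2}\le|x-\xi|<2^{-k-1}$, with $k\ge0$. Then $R\subset B(\xi,2^{-k})$, so

$$|x-\xi|^2V_R\ge L_k(\xi)/16. \tag{4.2}$$

Together with $L_k\ge 1$ and $V\ge1$, this gives $V_R\ge(16\operatorname{diam}R)^{-2}$ for every $R$. Hence, for a small fixed $\kappa>0$, we can cut each $R$ into equal cubes of side $\delta_R\in[\frac\kappa2V_R^{-1/2},\kappa V_R^{-1/2}]$. Let the $q_i$ be those that meet $\Omega$, and choose $x_i\in q_i\cap\Omega$. Only finitely many of them lie at more than a given positive distance from $F$. Moreover,

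$$\sum_i\delta_i\le\sum_R|R|\,\delta_R^{-2}\le4\kappa^{-2}\int_WV<\infty .$$

Put $\delta(x)=\delta_R$ on $R$. The last sum in the statement is at most

$$C\int_W\delta(x)^{-3}\exp\Big(-\frac{\gamma|x-\xi|^2}{2\delta(x)^2}\Big)dx .$$

Let $\xi'\in F$ be nearest to $\xi$, and let $d=|\xi-\xi'|$. The cubes $R$ that meet $B(\xi,d/2)$ have diameters comparable to $d$. There are boundedly many of them, and each contributes at most a constant.

Outside this ball, $|x-\xi'|\le3|x-\xi|$, so the integrand is at most

$$C|x-\xi'|^{-3}\exp\Big(-\frac{\gamma|x-\xi'|^2}{36\,\delta(x)^2}\Big).$$

Take $\kappa^2\le\gamma/576$. By (4.2), the shell $2^{-k-2}\le|x-\xi'|<2^{-k-1}$ then contributes at most $Ce^{-L_k(\xi')}$. The region $|x-\xi'|\ge1/2$ contributes at most a constant. We conclude by (4.1). □

Put $m_i=\int e^{-\gamma|\xi-x_i|^2/\delta_i^2}d\mu(\xi)$. By the lemma, $\sum(\delta_i+m_i)<\infty$. Choose $M_i\ge1$ tending to infinity so slowly that

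$$\sum_ie^{M_i^3}(\delta_i+m_i)<\infty. \tag{4.3}$$

Let $\sigma_i$ be the integer power of 2 in $(\delta_i/(2M_i),\delta_i/M_i]$. For $i$ so large that $2\sigma_i^2<T$, define

$$\theta_i=\min(1,\sigma_i/m_i),\qquad B_i=B(x_i,\sigma_i)\cap\Omega,\qquad E_i=B_i\times(\sigma_i^2,(1+\theta_i)\sigma_i^2).$$

Since $\Omega$ is smooth, $|B_i|$ is comparable to $\sigma_i^3$. We shall heat the whole cube $q_i$ from the much smaller ball $B_i$. The factors $M_i$ ensure that this cannot be done with a bounded final state.

Let $I$ be the union of the intervals $(4^{-k},2\cdot4^{-k})$, $k\in\mathbb Z$, with $2\cdot4^{-k}<T$. Then $E_i\subset\Omega\times I$, and $I$ is disjoint from $\frac12I$. We write $p=p_\mu$.

**Lemma 4.2:**

*There are an index $i_0$ and a component $(\tau,2\tau)$ of $I$ such that, with $E_0=\Omega\times(\tau,2\tau)$ and $E=E_0\cup\bigcup_{i\ge i_0}E_i$, the following holds. We have $p\in L^2(E)$, and there is $v^*\in L^2(Q)$, bounded below and vanishing outside $E$, with*

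$$Sv^*\ge0\ \text{ a.e.},\qquad\int_Qpv^*<0 .$$

**Proof:**

For $(x,s)\in E_i$ we have $|x-\xi|^2\ge\frac12|x_i-\xi|^2-\sigma_i^2$ and $\sigma_i^2<s<2\sigma_i^2\le 2\delta_i^2$. So (2.2) gives $p\le C\sigma_i^{-3}m_i$ on $E_i$. Hence

$$\int_{E_i}p^2\le C\theta_im_i^2/\sigma_i\le Cm_i .$$

As $p$ is bounded on $E_0$, it follows that $p\in L^2(E)$.

If $\xi\in q_i\cap\Omega$ and $(x,s)\in E_i$, then $G_s(\xi,x)\ge C^{-1}\sigma_i^{-3}e^{-CM_i^2}$. Therefore, with $A_i=C'e^{C'M_i^2}$ and $C'$ large, the control $v_i=A_i\theta_i^{-1}\sigma_i^{-2}1_{E_i}$ satisfies

$$Sv_i\ge1\ \text{ on }q_i\cap\Omega,\qquad\int_Qpv_i\le CA_im_i,\qquad\int_Qv_i^2\le CA_i^2\frac{\sigma_i}{\theta_i}\le CA_i^2(\delta_i+m_i).$$

By (4.3), we can choose $i_0$ so that $v^\sharp=\sup_{i\ge i_0}v_i$ belongs to $L^2(Q)$ and $\int_Qpv^\sharp\le\mu(F)/3$. The set $O=\bar\Omega\setminus\bigcup_{i<i_0}q_i$ is a relatively open neighbourhood of $F$, and $Sv^\sharp\ge1$ a.e. on $O$.

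Choose $\varphi\in C(\bar\Omega)$ with $-1\le\varphi\le0$, $\varphi=-1$ on $F$, and $\varphi=0$ outside $O$. Let $\varepsilon=\mu(F)/(6\mu(\bar\Omega))$. Choose a component $(\tau,2\tau)$ of $I$ on which $\|P_s\varphi-\varphi\|_\infty\le\varepsilon$. Then $v_0=\tau^{-1}(\varphi+\varepsilon)1_{E_0}$ satisfies $\varphi\le Sv_0\le\varphi+2\varepsilon$. For $v^*=v_0+v^\sharp$ we obtain $Sv^*\ge0$ a.e. and

$$\int_Qpv^*\le-\mu(F)+\tfrac13\mu(F)+\tfrac13\mu(F)<0 .\qquad\square$$

**Lemma 4.3:**

*Let $v\in L^2(Q)$ be bounded below and vanish outside $E$. If $Sv\in L^\infty(\Omega)$, then $\int P_hSv\,d\mu\to\int_Qpv$ as $h\to0$.*

**Proof:**

Let $w=v^+$ on $\bigcup_{i\ge i_0}E_i$, and $w=0$ elsewhere. Then $v-w$ is the sum of a bounded function and a function vanishing for $s<\tau$. So $S(v-w)$ is continuous, and $Sw\in L^\infty(\Omega)$. By bounded convergence, it suffices to show that $P_hSw(\xi)\to Sw(\xi)$ at every $\xi\in\bar\Omega$. We claim that

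$$\int_{\{\varrho<r\}}w=o(r^3)\qquad(r\to0). \tag{4.4}$$

If $\xi\notin F$, this integral vanishes for small $r$, because the $E_i$ accumulate only on $F\times\{0\}$.

Let $\xi\in F$. Since $G_s(y,x)\ge C^{-1}\sigma_i^{-3}$ for $y\in B_i$ and $(x,s)\in E_i$,

$$\int_{E_i}w\le C\sigma_i^3\operatorname*{ess\,inf}_{B_i}Sw . \tag{4.5}$$

The right side is at most $CM_i^{-3}|q_i|$. If $B_i$ meets $B(\xi,r)$, then $\sqrt3\,\delta_i\le|x_i-\xi|\le r+\delta_i$, and so $q_i\subset B(\xi,Cr)$. The smallest such index tends to infinity as $r\to0$. Since the cubes have disjoint interiors and $M_i\to\infty$, summation proves (4.4).

Finally,

$$\int_QwH_r\le C\sum_{j\ge0}4^{-j}(2^jr)^{-3}\int_{\{\varrho<2^jr\}}w\longrightarrow0$$

by (4.4) and dominated convergence. We conclude with (3.1) and (3.2). □

**End of the proof of Theorem 2.1:**

Put $f=N^{-1}(p+S^*y_d)1_E\in L^2(Q)$, extended by zero for $s\ge T$. Define

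$$\bar u(\cdot,s)=f(\cdot,s)-2P_sf(\cdot,2s),$$

$$K=\{u\in L^2(Q):\ u\ge\bar u-1\text{ on }E,\ \ u=\bar u\text{ on }Q\setminus E\}.$$

A change of variable gives $\int_0^T2P_{2s}f(\cdot,2s)\,ds=Sf$, so $S\bar u=0$. The second term of $\bar u$ vanishes for $s\notin\frac12I$, hence on $E$. Thus $N\bar u-S^*y_d=p$ on $E$, and

$$J'(\bar u)v=\int_Qpv\qquad\text{for all }v\in K-\bar u. \tag{4.6}$$

Hypothesis (2.7) holds with $u=\bar u+1_{E_0}$.

Let $\Lambda\in L^\infty(\Omega)'$ be a weak-$*$ cluster point, as $h\to0$, of the functionals $z\mapsto\int P_hz\,d\mu$. It is positive and extends $\mu$. Since $S\bar u=0$, the first line of (2.6) holds. The second holds with equality, by Lemma 4.3 and (4.6). So $(\bar u,\mu)$ is strongly stationary.

However, $\bar u+\lambda v^*$ is admissible for small $\lambda>0$, and $J'(\bar u)v^*<0$ by Lemma 4.2. Hence $\bar u$ is not optimal. As (2.8) holds, (ii) fails. □

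Replacing $L^\infty(\Omega)$ by another space does not help.

**Corollary 4.1:**

*Let $n=3$, and let $Y\subset L^1(\Omega)$ be a normed space whose cone of nonnegative functions has an interior point. There are a box $K$ and an admissible $\bar u$, with $S\bar u=0$, such that $v=0$ solves the perturbation problem (1.2) associated with (2.1), although $\bar u$ does not solve (2.1).*

**Proof:**

Let $z_*$ be an interior point of the cone. Then $|z|\le C\|z\|_Yz_*$ for all $z\in Y$. Take a Lebesgue point $\xi\in\Omega$ of $z_*$, and perform the above construction with $\mu$ the Dirac mass at $\xi$.

Let $v\in K-\bar u$ satisfy $0\le Sv\in Y$, and define $w$ as in Lemma 4.3. Then $Sw\le C(1+z_*)$. For large $i$ we have $q_i\subset\Omega$ and $|B_i\cap q_i|\ge C^{-1}\sigma_i^3$. So (4.5) yields

$$\int_{E_i}w\le C\sigma_i^3+C\int_{q_i}|z_*-z_*(\xi)|\,dx .$$

Summing as before, we recover (4.4) at $\xi$. Consequently $J'(\bar u)v=\int_Qpv=\lim_{h\to0}P_hSv(\xi)\ge0$, and $J(\bar u+v)\ge J(\bar u)$. □

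## 5. THE SIZE OF THE EXCEPTIONAL SETS.

Let $n=3$. For nonempty $F\subset\bar\Omega$, let $a_k(F)$ be $2^{-k}$ times the number of half-open dyadic cubes of side $2^{-k}$ that meet $F$. Put

$$\mathcal E(F)=\sum_{k\ge0}a_k(F)\log\big(2+1/a_k(F)\big).$$

**Proposition 5.1:**

*a) If $\mathcal E(F)<\infty$, then $F$ is contained in some $Z(V)$.*

*b) Every $Z(V)$ is a countable union of sets $F$ with $\sum_ka_k(F)<\infty$.*

*c) Let $F$ lie on a line, with $\mathcal E(F)=\infty$. Let $\mu$ be carried by $F$ and satisfy $\mu(B(x,2^{-k}))\le C2^{-k}/a_k(F)$ for all $x$ and $k$. Then $\mu$ satisfies (i).*

**Proof:**

a) Write $a_k=a_k(F)$ and take $V=\sum_k4^k\log(2+1/a_k)\,1_{\{\operatorname{dist}(\cdot,F)<2^{-k}\}}$. Then $\int V\le27\,\mathcal E(F)$. On $F$ we have $e^{-L_k}\le a_k$, which is summable.

b) The set $Z(V)$ is the union of the sets $F_j=\{\xi\in Z(V):L_k(\xi)\ge1\text{ for all }k\ge j\}$. Let $B$ be a ball containing the 1-neighbourhood of $\Omega$. For $k\ge j$, we have $V\ge4^k$ a.e. on each dyadic cube of side $2^{-k-1}$ that meets $F_j$. Therefore

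$$\sum_{k\ge j}a_{k+1}(F_j)\le4\sum_k4^k\,|\{V\ge4^k\}\cap B|\le C\int_BV .$$

c) Let $U_k$ be the set of points of $B$ whose distance to the line lies in $(2^{-k-2},2^{-k-1}]$. These sets are disjoint, and for $\xi\in F$,

$$2^{-k}L_k(\xi)\le C\int_{U_k\cap B(\xi,2^{-k})}V .$$

Integration against $\mu$ gives $a_k\int L_k\,d\mu\le C\int_{U_k}V$. So $\sum_ka_kL_k<\infty$ $\mu$-a.e. The inequality $\log t\le L+te^{-L}$ gives

$$a_k\log(2+1/a_k)\le a_kL_k+(2a_k+1)e^{-L_k}.$$

The $a_k$ are bounded, since $F$ lies on a line. As $\mathcal E(F)=\infty$, we get $\sum e^{-L_k}=\infty$ $\mu$-a.e. □

**Remark 5.1:**

Packing dimension is the countably stabilized upper box dimension [7, Ch. 3]. By a), condition (i) fails if $\mu$ charges a set of packing dimension less than 1. By b), it holds if $\mu$ charges no set of packing dimension at most 1.

**Remark 5.2:**

For a set $A$ of positive integers, let $\nu_A$ be the law of $\sum_{j\in A}\epsilon_j2^{-j}$, with independent fair digits $\epsilon_j\in\{0,1\}$. Put $\alpha_k=\#(A\cap[1,k])$. The support of $\nu_A$ meets about $2^{\alpha_k}$ dyadic intervals of length $2^{-k}$, each of mass at most $C2^{-\alpha_k}$. We place the following measures in $\Omega$ by a dilation and a translation.

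Given $\lambda>0$, choose $A$ so that $2^{\alpha_k-k}$ is comparable to $1/(k\log^\lambda k)$, and put $\nu_A$ on a segment. By a) and c), *this measure satisfies (i) if and only if $\lambda\le2$.* In particular, the logarithm in $\mathcal E$ cannot be omitted.

Now choose $A$ with $\liminf\alpha_k/k=0$ and $\limsup\alpha_k/k=1$. The measure $\nu_A\otimes\nu_A\otimes\nu_A$ has a support of Hausdorff dimension zero. It nevertheless satisfies (i): each set in b) has measure at most $C2^k8^{-\alpha_k}$ for all $k$, and the lower limit of this bound is zero.

## 6. THE CASE OF A MOVING CONTROL REGION.

The bounds in Section 4 were built from $\mu$ and need not be bounded functions. The conditions (2.4)–(2.5) also fail to be sufficient for much simpler data.

Let $\Omega$ be the unit ball of $\mathbb R^3$ and fix $2<\omega<3$. For $0\le\varepsilon\le\min(1,T/4)$, put

$$D_\varepsilon=\{(x,s)\in Q:\ s>T/2\ \text{ or }\ s<\varepsilon|x|^\omega\},\qquad K_\varepsilon=\{u\in L^2(Q):u=0\text{ outside }D_\varepsilon\}.$$

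Thus the control is switched off at $t=T/2$, and switched on again at the point $x$ at $t=T-\varepsilon|x|^\omega$. The box $K_\varepsilon$ is a linear space and contains the bounded Slater point $1_{D_0}$. The following theorem should be compared with Corollary 3.1.

**Theorem 6.1:**

*There is $y_d\in C^\infty(\bar\Omega)$ such that, for $K=K_\varepsilon$ and every small $\varepsilon>0$, some bounded admissible control $u_\varepsilon$ has these properties:*

*a) it is stationary, with a positive multiple of the Dirac mass at $0$ as multiplier;*

*b) it minimizes $J$ among the admissible controls in $L^\beta(Q)$, for every $\beta>5/2$;*

*c) it does not solve (2.1).*

**Proof:**

Put $p(x,s)=G_s(0,x)$. Since $\omega>2$, (2.2) shows that $p$ is bounded on $D_\varepsilon$, uniformly in $\varepsilon$. So $\ell(u)=\int_Qpu$ is continuous on $K_\varepsilon$. We shall use the fact that a smooth radial function satisfies

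$$|f(\xi)-f(0)|\le\tfrac16|\xi|^2\sup_{B(0,|\xi|)}|\Delta f| . \tag{6.1}$$

*The target.* Let $\psi(x)=\sin(k|x|)/(k|x|)$, where $k>0$ and $\tan k=k$. This is a Neumann eigenfunction, and $1-\psi\ge c|x|^2$. For $m>0$, put

$$u_0=N^{-1}(mp+c_m-S^*\psi)1_{D_0},$$

with the constant $c_m$ chosen so that $\ell(u_0)=0$. Then $Su_0=\kappa_0(1-\psi)+m(\zeta-\zeta(0))$, where $\kappa_0>0$ does not depend on $m$, and $\zeta=N^{-1}S(p1_{D_0})$ is smooth and radial. By (6.1), we can fix $m$ so small that $Su_0\ge2c_2|x|^2$ for some $c_2>0$. Set $y_d=Su_0+c_m-\psi$.

*The stationary control.* Let $u_\varepsilon$ be the minimizer of $J$ on $K_\varepsilon\cap\ker\ell$. It is radial by uniqueness. Within this space it is characterized by the existence of $m_\varepsilon\in\mathbb R$ such that

$$Nu_\varepsilon+S^*(Su_\varepsilon-y_d)=m_\varepsilon p\quad\text{on }D_\varepsilon. \tag{6.2}$$

For $\varepsilon=0$, the solution is the pair $(u_0,m)$ above.

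Since $J(u_\varepsilon)\le J(0)$, the $u_\varepsilon$ are bounded in $L^2(Q)$. Restricting (6.2) to $D_0$ bounds the $m_\varepsilon$. Then (6.2) bounds $u_\varepsilon$ in $L^3(Q)$, hence $Su_\varepsilon$ in $C(\bar\Omega)$, hence $u_\varepsilon$ in $L^\infty(Q)$. Every weak limit as $\varepsilon\to0$ lies in $K_0\cap\ker\ell$ and solves (6.2) on $D_0$. Therefore $u_\varepsilon\rightharpoonup u_0$ and $m_\varepsilon\to m$. The kernel is smooth for $s\ge T/2$, so $\Delta S(u_\varepsilon1_{D_0})\to\Delta Su_0$ uniformly.

Consider the remainder $u'=u_\varepsilon1_{\{s<\varepsilon|x|^\omega\}}$. Fix $\xi\ne0$ and split $u'$ at $|x|=2|\xi|$. The inner part vanishes for $s>\varepsilon(2|\xi|)^\omega$, so its final state is bounded by $C\varepsilon|\xi|^\omega$. By (2.3), the Laplacian of the final state of the outer part is bounded on $B(0,|\xi|)$ by $C\varepsilon\int_\Omega|x|^{\omega-5}dx\le C\varepsilon$. Thus (6.1) gives

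$$|Su'(\xi)-Su'(0)|\le C\varepsilon|\xi|^2 .$$

Apply (6.1) also to $S(u_\varepsilon1_{D_0})-Su_0$, and recall that $Su_\varepsilon(0)=\ell(u_\varepsilon)=0$. For small $\varepsilon$ we obtain

$$Su_\varepsilon\ge c_2|x|^2,\qquad Su_\varepsilon(0)=0,\qquad m_\varepsilon>0 .$$

With (6.2), this proves a). If $u\in L^\beta(Q)$ is admissible, then $Su$ is continuous and $\ell(u)=Su(0)\ge0$. So $J(u)\ge J(u_\varepsilon)+m_\varepsilon\ell(u)\ge J(u_\varepsilon)$, which proves b).

*A better control.* Fix such an $\varepsilon>0$. For $0<\rho<1/2$, let

$$w_\rho=\frac1{\varepsilon|x|^\omega}\,1_{\{s<\varepsilon|x|^\omega,\ |x|<2\rho\}} .$$

Since $\omega<3$, we have $w_\rho\in K_\varepsilon$, and $w_\rho\to0$ in $L^2(Q)$ as $\rho\to0$.

Let $0<|\xi|<\rho$. On the set where $s<\varepsilon(|\xi|/2)^\omega$ and $|x-\xi|<\sqrt s$, we have $|\xi|/2<|x|<3|\xi|/2$. There $w_\rho\ge\varepsilon^{-1}(3|\xi|/2)^{-\omega}$ and $G_s(\xi,x)\ge C^{-1}s^{-3/2}$. Hence $Sw_\rho(\xi)\ge c_3$, with $c_3>0$ independent of $\xi$ and $\rho$.

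Choose $\rho$ so that $\ell(w_\rho)<c_3$, and put $v=w_\rho-(2c_3/T)1_{D_0}$. Then $Sv\ge0$ for $0<|\xi|<\rho$, and $Sv\ge-c_3$ everywhere. Since $Su_\varepsilon\ge c_2|x|^2$, the control $u_\varepsilon+\lambda v$ is admissible for small $\lambda>0$. But

$$J'(u_\varepsilon)v=m_\varepsilon\big(\ell(w_\rho)-c_3\big)<0,$$

which proves c). □
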